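# The Tail Cost of Integrating a Partial Model into Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that knows some transition probability ratios can replace a sampled temporal difference target by its conditional mean. This keeps each update unbiased and reduces its variance. We ask what it does to the probability of a very large error, for TD(0) with linear features and a constant step size $\varepsilon$, run along a single trajectory. For every ergodic chain and every nontrivial exact partial model, we construct a feature for which TD(0) is deterministically bounded, while the algorithm that uses the model has a power law tail. We then determine how heavy the tail can be. Over all chains, features and partial models, the smallest tail index is $\kappa(\gamma)/\varepsilon+O(1)$, where $\kappa(\gamma)>1$ is an explicit function of the discount factor. Neither term depends on the dimension, the conditioning or the mixing time, and the leading term is attained by a chain with two states. Finally, a clipped use of the model restores all moments and keeps the leading term of the mean squared error.

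**Keywords:** reinforcement learning, temporal difference, stochastic approximation, partial models, heavy tails

## 1. Introduction

Model free Reinforcement Learning (RL) algorithms learn from sampled transitions, while model based algorithms average over them. The Integrated Partial Model (IPM) method of Tamar, Di Castro and Meir (2012) lies between the two. Whenever the next state falls in a set whose probability ratios are known, it averages the update over that set. On-policy Expected Sarsa (van Seijen et al., 2009) works in the same way, with the ratios supplied by the agent's own policy.

Tamar et al. proved that IPM reduces the asymptotic Mean Squared Error (MSE) of table based TD(0). It is tempting to expect more, since a conditional mean improves on a sample under every convex loss, including losses that only penalize rare, large errors. For independently drawn transitions, this improvement does pass from a single update to the whole algorithm.

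In this work we ask whether it also does so along a trajectory, with linear function approximation. The answer is negative, and the size of the failure can be computed. We prove three results.

1. Every nontrivial partial model, on every ergodic chain, turns bounded iterates into iterates with a power law tail for some feature (Theorem 5). For discount factors near one and small step sizes, so does every unbiased linear backup other than the sample itself (Theorem 6).
2. The worst case tail index, that is, the order at which the stationary moments become infinite, is $\kappa(\gamma)/\varepsilon+O(1)$ with an explicit $\kappa(\gamma)$ (Theorem 7). This is our main result.
3. Clipping the parameter inside the model's correction term restores all moments, at no first order cost in MSE (Theorem 10).

### 1.1 A High-Level Sketch of the Argument

TD(0) takes its target from the state that it will update next. Its expansive and contractive steps are therefore linked, and they telescope along any path. IPM takes its target partly from states that the trajectory does not enter. If the trajectory avoids those states for a long time, the algorithm behaves as an off-policy method and its parameter grows exponentially. Such periods have exponentially small probability, and the two exponentials combine into a power law.

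To find the exponent we use a Lyapunov function of the form $\|\theta\|^pG(\phi(x)^T\theta/\|\theta\|)$. Without a model, a Gaussian shaped $G$ works for every $p$. With a model, $G$ must also survive averaging over the next state, so we require it to be concave. This requirement limits $p$. The best choice is a Gaussian cap continued by its tangent lines, and the points where its drift inequality is tight identify the worst chain.

### 1.2 Related Work

Power laws in random affine recursions go back to Kesten (1973); see de Saporta (2005) for Markovian coefficients. Srikant and Ying (2019) and Durmus et al. (2021) gave examples of linear stochastic approximation with infinite high moments. Agrawal et al. (2026) classified the tails for decreasing step sizes according to whether single updates can expand. In our comparison, single updates can expand both with and without the model, and the tail depends on how consecutive updates fit together.

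As for positive results, Srikant and Ying (2019) control moments up to an order proportional to $1/(\varepsilon\tau)$, where $\tau$ is a mixing time and the constant depends on the mean matrix. The Markovian bounds of Durmus et al. (2022) also depend on these quantities. Samsonov et al. (2024) obtained the instance independent range $p\le(1-\gamma)/(128\varepsilon)$ for TD(0) with independent samples. Lee and Orabona (2026) bound unprojected Markovian TD(0) with high probability, using step sizes that do not depend on the conditioning. These works also bound the size of the error, which is not our aim. We obtain a range of moments that holds on a single trajectory with any partial model, is free of the mixing time, and has the optimal leading constant.

It is known that conditioning can increase the variance of a Markov chain average (Geyer, 1995; Delmas and Jourdain, 2009). To our knowledge, its effect on the tails of TD learning has not been studied.

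We borrow several ideas. The observation that TD methods can be controlled on arbitrary sequences is due to Schapire and Warmuth (1996), and our baseline statements about plain TD(0) follow it. The growth mechanism is that of the off-policy counterexamples (Baird, 1995; Tsitsiklis and Van Roy, 1997). The factor $G$ is a supersolution of a multiplicative Poisson equation (Kontoyiannis and Meyn, 2003). Seeking one concave function that serves all processes at once follows the method of Burkholder (1984).

### 1.3 Organization

Section 2 treats a scalar extremal problem and defines $\kappa(\gamma)$. Section 3 describes the algorithms. Section 4 shows that partial models create heavy tails, and Section 5 finds the worst case tail index. Section 6 presents the clipped algorithm, and Section 7 discusses limitations.

## 2. An Extremal Problem for a Bounded Random Variable

Fix $0<\gamma<1$. The analysis will call for a positive function $G$ and a number $s$, as large as possible, such that
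$$e^{su(\gamma \mathrm E[U]-u)}\,\mathrm E[G(U)]\le G(u)$$
for every $u\in[-1,1]$ and every random variable $U$ in $[-1,1]$. If $G$ is concave, Jensen's inequality reduces this to the case of a constant $U$. We now construct such a function. Its optimality will follow from Section 5.

Define
$$\sigma\triangleq\min_{0<t<1}\frac{4(1-\gamma+\gamma t)}{\gamma^2t^2}\log\frac1{1-t}. \tag{1}$$
The minimum is attained, since the expression diverges at both endpoints. From $\log\frac1{1-t}>t$ we get $\sigma>4/\gamma^2$. For $0<v<1$ and $m<1$, let
$$f(v,m)\triangleq\log\frac{1-m}{1-v}+\sigma v(\gamma m-v),\qquad z(v)\triangleq\sigma\gamma v(1-v).$$
The function $f(v,\cdot)$ is strictly concave. Its maximizer and its maximum are
$$\mu(v)\triangleq1-\frac1{\sigma\gamma v},\qquad D(v)\triangleq z(v)-1-\log z(v)-\sigma(1-\gamma)v^2 .$$

Since $\sigma\gamma>4$, the equation $z(v)=1$ has two roots, $v_0<1/2$ and $1-v_0$. The function $\mu$ is increasing, and $\mu(v)-v$ has the sign of $z(v)-1$. We have $D(1-v_0)<0$, while $D(v)\to\infty$ as $v\to1$. Let $w$ be the smallest zero of $D$ in $(1-v_0,1)$, and define
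$$\kappa=\kappa(\gamma)\triangleq\sigma w^2. \tag{2}$$

| $\gamma$ | 0.5 | 0.7 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|---|
| $\kappa(\gamma)$ | 32.6 | 14.7 | 6.66 | 2.88 | 1.82 |

Table 1: Approximate values of (2).

**Lemma 1** *We have $D\le0$ on $[v_0,w]$. There is a point $v_1\in(v_0,1-v_0)$ with $D(v_1)=0$ and*
$$v_1<\mu(v_1)<\mu(w)<w. \tag{3}$$
*Furthermore, $\kappa(\gamma)>1$, and $\kappa(\gamma)\to1$ as $\gamma\to1$.*

**Proof** For $0<v<m<1$, write $m=v+t(1-v)$. Maximizing a quadratic in $v$ and using (1) gives
$$f(v,m)=\log(1-t)+\sigma\big(\gamma tv-(1-\gamma+\gamma t)v^2\big)\le\log(1-t)+\frac{\sigma\gamma^2t^2}{4(1-\gamma+\gamma t)}\le0 .$$
Taking $m=\mu(v)$ shows that $D\le0$ on $(v_0,1-v_0)$. By continuity and the definition of $w$, this extends to $[v_0,w]$.

Both inequalities above are equalities when $t$ minimizes (1) and $v$ equals $v_1\triangleq\gamma t/(2(1-\gamma+\gamma t))$. The corresponding $m$ is an interior maximizer of $f(v_1,\cdot)$ on $(v_1,1)$, so it equals $\mu(v_1)$. Thus $D(v_1)=0$ and $\mu(v_1)>v_1$, and the latter places $v_1$ in $(v_0,1-v_0)$. The rest of (3) holds because $\mu$ is increasing and $z(w)<1$.

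Since $\sigma>4$ and $w>1/2$, we have $\kappa>1$. As $\gamma\to1$, the choice $t=\sqrt{1-\gamma}$ in (1) shows that $\sigma\to4$. Then $D(w)=0$ forces $z(w)\to1$, so $w\to1/2$. ■

**Lemma 2** *Let $\Lambda_*\triangleq w/(1-w)$. There is a continuously differentiable function $H_*$ on $[-1,1]$ such that $e^{H_*}$ is concave, $|H_*'(u)|\le\Lambda_*|u|$, and*
$$H_*(m)-H_*(u)+\kappa u(\gamma m-u)\le0\qquad\text{for all }u,m\in[-1,1]. \tag{4}$$

**Proof** On $[-w,w]$ define the even function
$$G(v)=\begin{cases}(1-v_0)\,e^{\sigma\gamma(v_0^2-v^2)/2},&|v|\le v_0,\\ 1-|v|,&v_0\le|v|\le w.\end{cases}$$
The derivatives match at $v_0$ because $z(v_0)=1$. The Gaussian piece is concave because $\sigma\gamma v_0^2<z(v_0)=1$. Hence $G$ is concave, and so is $\log G$. We claim that
$$\log G(m)-\log G(v)+\sigma v(\gamma m-v)\le0\qquad\text{for all }v,m\in[-w,w]. \tag{5}$$

By symmetry we may take $v\ge0$. If $v\le v_0$, concavity of $\log G$ gives $\log G(m)-\log G(v)\le-\sigma\gamma v(m-v)$. The left side of (5) is then at most $-\sigma(1-\gamma)v^2$. If $v\ge v_0$, we use $G(m)\le1-m$, which holds by concavity. The left side is then at most $f(v,m)\le D(v)\le0$.

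Set $H_*(u)=\log G(wu)$, so that (5) becomes (4). On the two pieces, $|(\log G)'(v)|/|v|$ equals $1/(v_0(1-v_0))$ and $1/(|v|(1-|v|))$, respectively. Both are at most $1/(w(1-w))$, which gives the bound on $H_*'$. ■

## 3. TD(0) with a Partial Model

### 3.1 Preliminaries

A fixed policy induces an irreducible and aperiodic chain $x_n$ on a finite set $\mathcal X$, with transition matrix $P$ and stationary distribution $\pi$. A *transition* is a pair $(x,y)$ with $P(x,y)>0$, and a *cycle* is a closed path of transitions. The reward is $r(x)$. The features $\phi(x)\in\mathbb R^L$ span $\mathbb R^L$ and satisfy $\|\phi(x)\|\le1$ in the Euclidean norm. Let
$$\bar A(x)\triangleq\phi(x)\big(\gamma P\phi(x)-\phi(x)\big)^T,\qquad A\triangleq\sum_x\pi(x)\bar A(x).$$
By the Cauchy–Schwarz inequality and stationarity, $\theta^TA\theta\le-(1-\gamma)\sum_x\pi(x)(\phi(x)^T\theta)^2$. Thus $A+A^T$ is negative definite. The TD fixed point $\theta^*$ solves $A\theta^*=-\sum_x\pi(x)r(x)\phi(x)$.

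### 3.2 The Algorithm

A *partial model* partitions the successors of each state into cells, within which the probability ratios are known exactly. Let $K(x,y)$ be the cell of $x$ that contains $y$, and let
$$\psi(x,y)\triangleq\frac{\sum_{y'\in K(x,y)}P(x,y')\phi(y')}{\sum_{y'\in K(x,y)}P(x,y')}.$$
From a deterministic $\theta_0$, the IPM-TD(0) iteration is
$$\theta_{n+1}=M_n\theta_n+\varepsilon r(x_n)\phi(x_n), \tag{6}$$
where $M_n=M(x_n,x_{n+1})$ and
$$M(x,y)\triangleq I+\varepsilon\phi(x)\big(\gamma\psi(x,y)-\phi(x)\big)^T .$$

The model is *null* if all cells are singletons. Then (6) is plain TD(0), whose iterates and matrices we denote by $\theta^0_n$ and $M^0_n$. The model is *full* if each state has a single cell.

Tamar et al. allow one nonsingleton cell per state, and all our results also hold within that class. Allowing several covers Expected Sarsa for a fixed policy. There the chain runs on state-action pairs, and a cell collects the pairs that share a next state.

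### 3.3 The Tail Index

Take a stationary chain indexed by all the integers, and define
$$\theta_\infty\triangleq\varepsilon\sum_{k\ge0}M_{-1}\cdots M_{-k}\,r(x_{-k-1})\phi(x_{-k-1}). \tag{7}$$
Suppose that $\|M_{-1}\cdots M_{-k}\|$ decays exponentially almost surely, as we verify in each case below. Then the series converges. Shifting time by $n$ shows that, for $x_0\sim\pi$, the iterate $\theta_n$ converges in distribution to $\theta_\infty$. The *tail index* is
$$\alpha\triangleq\sup\{p\ge0:\mathrm E\|\theta_\infty\|^p<\infty\}.$$

### 3.4 A Note on Independent Samples

For comparison, we record what the Rao–Blackwell argument gives in the absence of a trajectory.

**Proposition 3** *Suppose that both algorithms start at $\theta_0$ and use the same independent pairs $(x_k,y_k)$, with $y_k\sim P(x_k,\cdot)$. Then $\mathrm E F(\theta_n)\le \mathrm E F(\theta_n^0)$ for every $n$ and every convex $F$.*

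**Proof** Condition on all the states $x_k$ and cells $K(x_k,y_k)$. The vectors $\phi(y_k)$ remain independent, with means $\psi(x_k,y_k)$, and $\theta_n^0$ is affine in each of them separately. Its conditional mean is therefore $\theta_n$, and Jensen's inequality applies. ■

On a trajectory this proof fails, because $x_{k+1}$ reveals $y_k$. We now show that the conclusion fails too.

## 4. Heavy Tails from an Exact Partial Model

Call an instance *positive* if $L=1$ and all the values $\phi(x)$, $r(x)$ and $M(x,y)$ are positive. In this case $\mathrm E\log M_n\le \mathrm E[M_n-1]=\varepsilon A<0$, so (7) converges by the ergodic theorem. Its terms are positive. Hence, with $b\triangleq\varepsilon\min_xr(x)\phi(x)$,
$$\theta_\infty\ge b\,M_{-1}\cdots M_{-k}\qquad\text{for all }k\ge0. \tag{8}$$

**Lemma 4** *In a positive instance, suppose that the product of $M$ around some cycle is $R>1$. Then there are $c>0$ and $\beta<\infty$ such that*
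$$\Pr(\theta_\infty\ge t)\ge c\,t^{-\beta}\qquad\text{for all }t\ge b. \tag{9}$$

**Proof** Let $x$ lie on the cycle, and let $q$ be the product of the cycle's transition probabilities. With probability $\pi(x)q^j$, the path ending at time $0$ has just made $j$ turns of the cycle from $x$. On this event, (8) gives $\theta_\infty\ge bR^j$. Taking $j=\lceil\log(t/b)/\log R\rceil$ proves (9) with $\beta=\log(1/q)/\log R$. ■

**Theorem 5** *For every discount factor, every chain, and every partial model that is not null, there is a feature $\phi:\mathcal X\to(0,1]$ with the following property. For every $\varepsilon\in(0,1)$ and every positive reward, the TD(0) iterates are bounded by a deterministic constant, while IPM-TD(0) satisfies (9).*

**Proof** Among the cycles that contain a transition with a nonsingleton cell, choose a shortest one. Write it as
$$x\to y_1\to\dots\to y_\ell=x,\qquad |K(x,y_1)|\ge2.$$
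Choose $y'\in K(x,y_1)$ with $y'\ne y_1$. This state is not on the cycle. Indeed, if $y'=y_j$ with $j\ge2$, then $x\to y_j\to\dots\to y_\ell$ would be a shorter cycle of the same kind.

Let $\nu>0$ be the conditional probability of $y'$ within the cell, and let $a=\gamma\nu/(2\ell)$. Set $\phi=a$ on the cycle and $\phi=1$ elsewhere. The instance is positive, since $M\ge1-\varepsilon$.

Put $h=\varepsilon a^2\le1/(4\ell^2)$. Every transition of the cycle has $M\ge1-h$. Since $\psi(x,y_1)\ge\nu$, the first one has $M\ge1+(2\ell-1)h$. Therefore
$$R\ge\big(1-(\ell-1)h\big)\big(1+(2\ell-1)h\big)\ge1+\ell h-h/2>1,$$
and Lemma 4 applies.

For TD(0), write $\phi_n=\phi(x_n)$. Using $1+t\le e^t$ and $2\phi_n\phi_{n+1}\le\phi_n^2+\phi_{n+1}^2$, we have
$$0<M_n^0\le\exp\Big(\frac{\varepsilon\gamma}2(\phi_{n+1}^2-\phi_n^2)-(1-\gamma)h\Big).$$
On any path, a product of $k$ consecutive factors is thus at most $e^{1/2}e^{-k(1-\gamma)h}$. Unrolling (6) bounds $|\theta_n^0|$ by a convergent geometric series. ■

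One might try to avoid this effect by using the model more cautiously, for example by mixing the sampled and the averaged targets. Define an *unbiased linear backup* to be any rule of the form
$$\psi(x,y)=\sum_{y'}W(x,y,y')\phi(y'),\qquad\text{where}\quad\sum_yP(x,y)W(x,y,y')=P(x,y').$$
The weights may have either sign. The *sample backup* is $W(x,y,y')=\mathbf 1\{y'=y\}$.

**Theorem 6** *Fix a chain and an unbiased linear backup that differs from the sample backup on some transition. There are a feature $\phi:\mathcal X\to(0,1]$ and a number $\gamma_0<1$ such that, for each $\gamma\in(\gamma_0,1)$, the power law bound (9) holds for all sufficiently small $\varepsilon$ and all positive rewards.*

**Proof** See Appendix A. ■

## 5. The Worst Case Tail Index

We now return to general features and partial models. An *instance* consists of a chain, a reward, a partial model, and features of any dimension, as in Section 3.

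**Theorem 7** *Fix $\gamma\in(0,1)$, and let $\kappa$ be given by (2).*

*(a) If $\varepsilon\le(1-\gamma)/20$, then for every instance the series (7) converges and*
$$\alpha\ge\max\Big\{\frac1\varepsilon,\ \frac\kappa\varepsilon-\frac{4\kappa(\kappa+4\Lambda_*)}{1-\gamma}\Big\}.$$

*(b) There are an instance with two states, one feature and the full model, and a constant $C$, both depending only on $\gamma$, such that $\alpha\le\kappa/\varepsilon+C$ for all sufficiently small $\varepsilon$.*

*Consequently, as $\varepsilon\to0$,*
$$\inf_{\text{instances}}\alpha=\frac{\kappa(\gamma)}\varepsilon+O(1).$$

The infimum is taken separately for each $\varepsilon$. It therefore includes chains whose mixing time is far longer than $1/\varepsilon$.

### 5.1 A Drift Inequality

Consider the homogeneous recursion $\xi_{n+1}=M_n\xi_n$ with $\xi_0\ne0$. The next lemma lifts a scalar inequality of the type (4) to any dimension.

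**Lemma 8** *Let $H$ be continuously differentiable on $[-1,1]$, with $|H'(u)|\le\Lambda|u|$ and*
$$H(m)-H(u)+su(\gamma m-u)\le-\eta(u^2+m^2)\qquad\text{for all }u,m\in[-1,1]. \tag{10}$$
*Assume that either $e^H$ is concave or the model is null. Assume also that $\varepsilon\le1/4$, $p\triangleq s/\varepsilon\ge1$, and $\eta'\triangleq\eta-(s+4\Lambda)\varepsilon>0$. Then*
$$V_n\triangleq\|\xi_n\|^p\exp H\big(\phi(x_n)^T\xi_n/\|\xi_n\|\big)$$
*is a supermartingale. Moreover, there are instance dependent constants $C<\infty$ and $\rho<1$ such that, from every initial state,*
$$\mathrm E\|M_{n-1}\cdots M_0\,\xi_0\|^p\le C\rho^n\|\xi_0\|^p. \tag{11}$$
*The series (7) converges, and $\mathrm E\|\theta_\infty\|^p<\infty$.*

**Proof** Since $\|M_n-I\|\le1/2$, the vectors $\xi_n$ never vanish. Condition on $x_0,\dots,x_n$ and on the cell $K(x_n,x_{n+1})$. This determines $\psi=\psi(x_n,x_{n+1})$ and $\xi_{n+1}$. By homogeneity we may assume that $\|\xi_n\|=1$. Write
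$$u=\phi(x_n)^T\xi_n,\qquad m=\psi^T\xi_n,\qquad d=\gamma m-u,\qquad S_n=u^2+m^2.$$
Then $\xi_{n+1}=\xi_n+\varepsilon d\,\phi(x_n)$ and $d^2\le2S_n$, so
$$\|\xi_{n+1}\|^p\le(1+2\varepsilon ud+\varepsilon^2d^2)^{p/2}\le\exp(sud+s\varepsilon S_n). \tag{12}$$

Let $\hat\xi=\xi_{n+1}/\|\xi_{n+1}\|$ and $m'=\psi^T\hat\xi$. Under our conditioning, $\phi(x_{n+1})$ has mean $\psi$. The conditional mean of $\exp H(\phi(x_{n+1})^T\hat\xi)$ is therefore at most $e^{H(m')}$. This is Jensen's inequality if $e^H$ is concave, and it is an identity if the model is null.

Next, $|m'-m|\le\|\hat\xi-\xi_n\|\le2\varepsilon|d|$. Integrating the bound on $H'$ gives
$$|H(m')-H(m)|\le2\varepsilon|d|\,\Lambda(|m|+\varepsilon|d|)\le2\varepsilon\Lambda(\sqrt2+2\varepsilon)S_n\le4\varepsilon\Lambda S_n. \tag{13}$$
Combining (10), (12) and (13), and then averaging over the cell, we obtain
$$\mathrm E[V_{n+1}\mid x_0,\dots,x_n]\le V_n\,\mathrm E[e^{-\eta'S_n}\mid x_0,\dots,x_n]\le V_n. \tag{14}$$

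Let $N=|\mathcal X|$, and suppose that $\mathrm EV_N=V_0$ for some $x_0$ and $\xi_0$. By (14), $S_n=0$ almost surely for all $n<N$. Then $\xi_n=\xi_0$ at these times, and $\phi(y)^T\xi_0=0$ for every state $y$ reachable in fewer than $N$ steps. This includes all states, contradicting the assumption that the features span $\mathbb R^L$.

Thus $\mathrm EV_N/V_0<1$. The ratio is continuous in $\xi_0$ on the unit sphere, and there are finitely many initial states, so it is bounded away from $1$. Iterating over blocks of length $N$ proves (11), since $H$ is bounded.

Applying (11) to a basis and using the Borel–Cantelli lemma gives the almost sure decay required in Section 3.3. By the Markov property and (11), the $L^p$ norms of the terms of (7) decay geometrically. Minkowski's inequality completes the proof. ■

The simplest choice is $H(u)=-su^2/2$, for which $\Lambda=s$ and
$$H(m)-H(u)+su(\gamma m-u)=s\gamma um-\frac s2(u^2+m^2)\le-\frac{s(1-\gamma)}2(u^2+m^2). \tag{15}$$
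Here $e^H$ is concave on $[-1,1]$ exactly when $s\le1$. This restriction separates the two algorithms.

**Corollary 9** *Let $\varepsilon<(1-\gamma)/10$. For the null model, (11) holds for every $p\ge1$. For any partial model, two runs on the same trajectory with $\theta_0\neq\theta_0'$ satisfy*
$$\Pr\Big(\sup_n\|\theta_n-\theta_n'\|\ge t\,\|\theta_0-\theta_0'\|\Big)\le\sqrt e\;t^{-1/\varepsilon}\qquad\text{for all }t>0.$$

**Proof** By (15), $\eta'=s((1-\gamma)/2-5\varepsilon)>0$. For the first claim, take $s=p\varepsilon$. For the second, take $s=1$ and $\xi_n=\theta_n-\theta'_n$. Then $e^{-1/2}\|\xi_n\|^p\le V_n\le\|\xi_n\|^p$, and the maximal inequality for nonnegative supermartingales applies. ■

### 5.2 A Lower Bound on the Index

The function $H_*$ leaves no slack in (4), so we mix it with a small amount of the quadratic.

**Proof (of Theorem 7a)** Let
$$\lambda=\min\Big\{1,\frac{4\varepsilon(\kappa+4\Lambda_*)}{1-\gamma}\Big\},\qquad H(u)=(1-\lambda)H_*(u)-\frac{\lambda u^2}2,\qquad s=(1-\lambda)\kappa+\lambda .$$
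The function $e^H$ is a weighted geometric mean of two positive concave functions, and is therefore concave. By Lemma 2 and (15), we may take $\eta=\lambda(1-\gamma)/2$ and $\Lambda=(1-\lambda)\Lambda_*+\lambda$. Using $\varepsilon\le(1-\gamma)/20$,
$$\begin{aligned}\eta'&=\lambda\Big(\frac{1-\gamma}2-5\varepsilon\Big)-(1-\lambda)\varepsilon(\kappa+4\Lambda_*)\\&\ge\frac{\lambda(1-\gamma)}4-(1-\lambda)\varepsilon(\kappa+4\Lambda_*)>0 .\end{aligned}$$
Lemma 8 gives $\alpha\ge s/\varepsilon$. The claim follows from $s\ge1$ and $s\ge\kappa-\lambda\kappa$. ■

### 5.3 An Extremal Chain

The inequality (5) is tight at $(v_1,\mu(v_1))$ and at $(w,\mu(w))$. We build a chain that uses only these two pairs.

**Proof (of Theorem 7b)** Take two states, the full model, and $r\equiv1$. Let $\phi(1)=v_1/w$ and $\phi(2)=1$. Choose $P$ so that
$$P\phi(1)=\mu(v_1)/w,\qquad P\phi(2)=\mu(w)/w.$$
By (3), this defines a transition matrix with positive entries. We have $M_n=1+\varepsilon\bar A(x_n)$ with $|\bar A|\le1$, so the instance is positive for $\varepsilon<1$.

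Let $Q_s(x,y)=e^{s\bar A(x)}P(x,y)$. By the Perron–Frobenius theorem, the logarithm of its spectral radius is
$$Z(s)=\lim_{n\to\infty}\frac1n\log \mathrm E\exp\Big(s\sum_{k<n}\bar A(x_k)\Big).$$
This function is convex by Hölder's inequality. Put $g(x)=1-w\phi(x)>0$. Writing $v=w\phi(x)\in\{v_1,w\}$, we have
$$Q_\kappa g(x)=e^{\sigma v(\gamma\mu(v)-v)}\big(1-\mu(v)\big)=e^{D(v)}(1-v)=g(x).$$
Hence $Z(\kappa)=0$. Since $g$ is not constant, the strict Jensen inequality gives $Q_{\kappa/2}\sqrt g<\sqrt g$ in both coordinates. Thus $\delta\triangleq-Z(\kappa/2)>0$, and convexity yields
$$Z(s)\ge2\delta(s-\kappa)/\kappa\qquad\text{for }s\ge\kappa.$$

Let $\varepsilon<\min\{1/2,\delta/\kappa\}$ and $s=\kappa+\varepsilon\kappa^2/\delta$. Then $s<2\kappa$, so $Z(s)\ge2\kappa\varepsilon>s\varepsilon$. Using $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we get
$$\mathrm E\big[(M_{-1}\cdots M_{-n})^{s/\varepsilon}\big]\ge e^{-ns\varepsilon}\,\mathrm E\exp\Big(s\sum_{k<n}\bar A(x_k)\Big)\longrightarrow\infty .$$
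By (8), the moment of $\theta_\infty$ of order $s/\varepsilon$ is infinite. Hence $\alpha\le\kappa/\varepsilon+\kappa^2/\delta$. ■

For $\gamma=0.9$, this instance is approximately
$$\phi=(0.39,\ 1),\qquad P=\begin{pmatrix}0.63&0.37\\0.21&0.79\end{pmatrix}.$$
The chain mixes within a few steps. By Theorem 7a, neither slower mixing nor additional features can lower the leading term of the index.

Normalizing the features does not improve the worst case. Attach to the state an independent uniform sign $\zeta_n$, keep the full model, and use the unit vectors $\big(\phi(x),\zeta\sqrt{1-\phi(x)^2}\big)$ as features. Given the path $(x_n)$, the factors in each term of (7) are independent. The matrices have diagonal conditional means whose first entry is $1+\varepsilon\bar A(x_n)$. The first coordinate of the conditional mean of (7) is therefore the scalar $\theta_\infty$ above. By Jensen's inequality, the bound of Theorem 7b persists.

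## 6. Removing the Heavy Tail

Theorem 6 suggests that a remedy should be nonlinear in the parameter. Let $\Pi_B$ be the projection onto the ball of radius $B$ about the origin. Write $\phi_n=\phi(x_n)$ and $\psi_n=\psi(x_n,x_{n+1})$. The *clipped IPM* iteration is
$$\theta^B_{n+1}=M_n^0\theta^B_n+\varepsilon\phi_n\Big(r(x_n)+\gamma(\psi_n-\phi_{n+1})^T\Pi_B\theta_n^B\Big). \tag{16}$$
Inside the ball, this update coincides with (6). The model's correction has conditional mean zero, so the mean update is that of TD(0) for every $B$. In contrast to a projection of the iterate, a radius that is too small does not move the fixed point.

**Theorem 10** *For every instance, every $B>0$ and every $\varepsilon<(1-\gamma)/10$, we have $\sup_n\mathrm E\|\theta_n^B\|^p<\infty$ for all $p\ge1$. If also $\|\theta^*\|\le B$, then as $\varepsilon\to0$ with the instance fixed,*
$$\limsup_n \mathrm E\|\theta_n-\theta^*\|^2=O(\varepsilon),\qquad\limsup_n \mathrm E\|\theta_n^B-\theta_n\|^2=O(\varepsilon^2), \tag{17}$$
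*where both algorithms use the same trajectory. In particular, their asymptotic MSEs differ by $O(\varepsilon^{3/2})$.*

**Proof** The second term of (16) is determined by $x_0,\dots,x_{n+1}$, and its norm is at most $\varepsilon(\max_x|r(x)|+2B)$. Unroll the recursion, and apply the first claim of Corollary 9 to each such term from time $n+1$ onwards. Minkowski's inequality then bounds the $L^p$ norm of the iterate by a geometric series.

The estimates (17) are proved in Appendix B. The last claim follows from them by the Cauchy–Schwarz inequality. ■

## 7. Discussion and Future Work

The sampled target in TD(0) is a source of noise, but it also ties each update to the next one. Averaging it with an exact model breaks this tie, and can leave only finitely many moments. We have shown that every nontrivial partial model is exposed to this effect, computed its worst case, and given a modification that prevents it.

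The results concern rare events. In the range of Theorem 7a the index is at least $1/\varepsilon$, so the effect rules out exponential concentration at a fixed step size but may be invisible in an MSE experiment. It does not occur in the table based case analyzed by Tamar et al., where both algorithms are bounded for $\varepsilon\le1$.

Theorem 7 determines which moments are guaranteed to be finite, but not their size, and its additive constants are not optimized. The corresponding constants for eligibility traces and for inaccurate partial models remain open. An inaccurate model invalidates the Jensen step in Lemma 8, so that case would require a different argument.

## Appendix A. Proof of Theorem 6

We first note a fact about cycles. Let $k$ be a real function on transitions, not identically zero, with $\sum_yP(x,y)k(x,y)=0$ for every $x$. Then $k$ has a positive sum around some cycle.

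To see this, suppose otherwise. Let $h(x)$ be the largest sum of $k$ along a path from a fixed state to $x$, which is then finite. We have $h(y)\ge h(x)+k(x,y)$ on every transition, so $Ph\ge h$. By irreducibility $h$ is constant. Hence $k\le0$, and its zero conditional mean forces $k=0$, a contradiction.

Now let $c(x,y,y')=W(x,y,y')-\mathbf 1\{y'=y\}$. For each $y'$, this function has zero conditional mean given $x$. We seek a positive feature and a cycle for which
$$T\triangleq\sum_{(x,y)\in\text{cycle}}\phi(x)\big(\psi(x,y)-\phi(x)\big)>0 .$$

Suppose first that $k(x,y)=\sum_{y'}c(x,y,y')$ is not identically zero. Take a cycle with $\sum k>0$, and let $\phi\equiv1$. Then $T=\sum k>0$.

Otherwise, choose $y'$ so that $k(x,y)=c(x,y,y')$ is not identically zero, and again take a cycle with $\sum k>0$. Let $\phi(x)=1+t\,\mathbf 1\{x=y'\}$. Then $\psi(x,y)=\phi(y)+tk(x,y)$, and
$$T=-\frac12\sum\big(\phi(y)-\phi(x)\big)^2+t\sum\phi(x)k(x,y)=t\sum k+O(t^2).$$
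This is positive for small $t>0$. Dividing $\phi$ by $1+t$ preserves the sign.

By continuity, $T_\gamma\triangleq\sum\phi(x)(\gamma\psi(x,y)-\phi(x))$ is positive for all $\gamma$ close to $1$. For small $\varepsilon$, all values of $M$ are positive, and their product around the cycle is $1+\varepsilon T_\gamma+O(\varepsilon^2)>1$. Unbiasedness gives $\mathrm E[M_n-1]=\varepsilon A$, so (8) and Lemma 4 apply unchanged. ■

## Appendix B. Proof of the Estimates (17)

Here $c$ and $C$ denote positive constants that depend only on the instance, and $\mathcal F_n$ is the history up to time $n$.

**Lemma 11** *Let $\Delta_n$ and $e_n\ge0$ be adapted and square integrable, and suppose that*
$$\Delta_{n+1}=\Delta_n+\varepsilon\bar A(x_n)\Delta_n+\varepsilon\omega_n+\varepsilon^2b_n,$$
*where $\mathrm E[\omega_n\mid\mathcal F_n]=0$, $\|\omega_n\|\le C(\|\Delta_n\|+e_n)$ and $\|b_n\|\le C$. Then, for small $\varepsilon$,*
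$$\limsup_n \mathrm E\|\Delta_n\|^2\le C\big(\varepsilon\limsup_n \mathrm Ee_n^2+\varepsilon^2\big).$$

**Proof** The function $\bar A+\bar A^T-A-A^T$ has zero mean under $\pi$. There are therefore symmetric matrices $J(x)$ that solve the Poisson equation
$$J-PJ=\bar A+\bar A^T-A-A^T.$$
Let $Y_n=\Delta_n^T(I+\varepsilon J(x_n))\Delta_n$. For small $\varepsilon$, this lies between $\frac12\|\Delta_n\|^2$ and $2\|\Delta_n\|^2$. Expanding $Y_{n+1}$ and using the Poisson equation gives
$$\mathrm E[Y_{n+1}\mid\mathcal F_n]\le Y_n+\varepsilon\Delta_n^T(A+A^T)\Delta_n+C\varepsilon^2\big(\|\Delta_n\|^2+e_n^2+\|\Delta_n\|+\varepsilon^2\big).$$
The matrix $A+A^T$ is negative definite. By Young's inequality, $C\varepsilon^2\|\Delta_n\|$ can be absorbed into the negative term at a cost of $C\varepsilon^3$. Hence
$$\mathrm EY_{n+1}\le(1-c\varepsilon)\mathrm EY_n+C\varepsilon^2\mathrm Ee_n^2+C\varepsilon^3,$$
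and the claim follows. ■

For the first estimate, note that $r\phi+\bar A\theta^*$ has zero mean under $\pi$. Choose $h$ with $h-Ph=r\phi+\bar A\theta^*$, and set $\Delta_n=\theta_n-\theta^*+\varepsilon h(x_n)$. The hypotheses of Lemma 11 hold with $e_n=1$, $b_n=-\bar A(x_n)h(x_n)$ and
$$\omega_n=\gamma\phi_n\big(\psi_n-P\phi(x_n)\big)^T\theta_n+h(x_{n+1})-Ph(x_n).$$
This gives $\limsup_n\mathrm E\|\theta_n-\theta^*\|^2=O(\varepsilon)$.

For the second estimate, set $\Delta_n=\theta_n^B-\theta_n$. Subtracting (6) from (16) gives the recursion of Lemma 11 with $b_n=0$ and
$$\omega_n=\gamma\phi_n\Big[\big(\phi_{n+1}-P\phi(x_n)\big)^T\Delta_n+(\psi_n-\phi_{n+1})^T(\Pi_B\theta_n^B-\theta_n)\Big].$$
The projection is nonexpansive and $\theta^*$ lies in the ball, so
$$\|\Pi_B\theta_n^B-\theta_n\|\le\|\Delta_n\|+\|\Pi_B\theta_n-\theta_n\|\le\|\Delta_n\|+\|\theta_n-\theta^*\|.$$
Lemma 11 with $e_n=\|\theta_n-\theta^*\|$ now gives the bound $O(\varepsilon^2)$. ■
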